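\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\algn}[1]{\textsf{#1}}
\newcommand{\alg}{\textsf{CleanCast}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}

\title{CleanCast: Breaking the $d\sqrt{\kappa}$ Barrier of Total Communication with a Single Broadcast, and How Many Clients This Takes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server and $n$ clients minimize an average of smooth strongly convex functions with condition number $\kappa$ in dimension $d$. Local training and compression can bring the uplink traffic far below the $d\sqrt\kappa$ reals of accelerated gradient descent. This gain disappears when the broadcast of the server is charged at the same price, which has been thought unavoidable. We show that it depends on the number of clients. We propose CleanCast, in which all clients receive the same compressed model and the server uses their replies to cancel the common compression error. For arbitrarily heterogeneous functions and $\kappa\le d^2$, its total communication is $\tO(d\kappa^{3/8})$ as soon as $n\gtrsim d\kappa^2$, and $\tO(d\kappa^{1/4})$ with quasi-polynomially many clients. Conversely, when $n\le d/\mathrm{poly}(\kappa)$, every black-box algorithm with $\mathrm{poly}(\kappa)$ local steps per client must broadcast $\Omega(d\sqrt\kappa)$ bits, even if the uplink is free. Thus, the barrier breaks at $n\approx d$, up to factors polynomial in $\kappa$.
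\end{abstract}

\section{Introduction}

Training a model on data spread over many devices, as in Federated Learning \cite{mcm}, is an optimization problem in which communication costs more than computation. There are two classical remedies. With Local Training (LT), the clients work longer between two exchanges. With Communication Compression (CC), they exchange shorter messages. Condat, Agarsk\'y and Richt\'arik \cite{cs} showed with \algn{CompressedScaffnew} that the two gains can be combined: when the clients are numerous, each one uploads only $\tO(\sqrt{d\kappa}+d)$ reals.

These authors also proposed to charge for the message broadcast by the server. When it is charged at full price, their complexity returns to $\tO(d\sqrt\kappa)$, which is attainable without any compression. Later methods compressing in both directions stop at the same value. The reason is that the compression errors of different clients average out, whereas the error in a broadcast is common to all. In this paper, we show that this common error can be cancelled too, and we determine how the number of clients needed to do so scales with $d$. We first set up the problem and the cost model, and review what is known.

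\subsection{Formalism}

A server and $n\ge2$ clients want to solve
\begin{equation}
\operatorname*{minimize}_{x\in\R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\label{pb}
\end{equation}
where every $f_i$ is $L$-smooth and $\mu$-strongly convex. We assume no similarity between the $f_i$ and no regularity of their Hessians. We set $\kappa:=L/\mu$. Since $L$ can be increased, we suppose throughout that $\kappa$ exceeds a sufficiently large absolute constant. A bound $R\ge\|x^\star\|$ on the solution is known. For $\epsilon\in(0,1)$, an \emph{$\epsilon$-solution} is a point $x$ with $\|x-x^\star\|^2\le\epsilon R^2$.

Only client $i$ has access to $f_i$. One \emph{oracle call} returns $f_i(x)$, $\nabla f_i(x)$ or $\mathrm{prox}_{\gamma f_i}(x)$, for chosen $x$ and $\gamma>0$. The proximity operator is the form that LT takes here. The letter $C$ denotes absolute constants, which can change from line to line. The notation $\tO$ hides factors polylogarithmic in $\kappa/\epsilon$, and no dependence on $d$ or $n$.

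\subsection{Asymmetric Communication Regime}\label{secmodel}

\textbf{Uplink and downlink.} In every round, the server broadcasts one nonempty word of a prefix-free binary code, the same to all clients. The clients then call their oracles and reply in parallel. They do not see each other's replies. Shared randomness is free, like the masks and coin flips in \cite{cs}. The server produces the output.

\smallskip\noindent\textbf{Total communication.} UpCom is the number of reals in the longest reply, summed over the rounds. DownCom is the total length of the broadcast. Following \cite{cs}, for a weight $c\in[0,1]$,
\[
\mathrm{TotalCom}=\mathrm{UpCom}+c\cdot\mathrm{DownCom}.
\]
We count DownCom in bits. Our upper bounds therefore remain valid if it is counted in reals, as in \cite{cs}.

\subsection{Total Communication: State of the Art}

\subsubsection{Local Training and Uplink Compression}

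\algn{Scaffnew} \cite{mis} needs $\tO(\sqrt\kappa)$ rounds, which is the optimal order \cite{as}. \algn{CompressedScaffnew} \cite{cs} adds compression by complementary masks, and \algn{LoCoDL} \cite{locodl} allows general unbiased compressors. \algn{ADIANA} \cite{adiana,he} uses momentum instead of LT and has a smaller UpCom. All these methods broadcast at least $\sqrt\kappa$ full vectors; see Table~\ref{tab}. Cutting-plane methods \cite{tl} communicate about $d^2$ reals, which helps only when $\kappa>d^2$.

\subsubsection{Downlink Compression}

\algn{2Direction} \cite{twod} and \algn{BiCoLoR} \cite{bicolor} compress in both directions. For $c=1$, their TotalCom is $\tO(d\sqrt\kappa)$, and it is argued in \cite{bicolor} that an improvement is unlikely. For nonconvex problems, gains are known when every client receives its own message and the functions have additional structure \cite{gtr,bt}. Lower bounds are known there for zero-respecting methods with random sparsification \cite{gtr,tyu}. We are not aware of a published method that improves on $d\sqrt\kappa$ for \eqref{pb} with a common broadcast when $\kappa\le d^2$.

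\begin{table}[t]
\centering
\caption{TotalCom for large $n$ and $\kappa\le d^2$, up to logarithmic factors.\label{tab}}
\medskip
\begin{tabular}{lcc}
Algorithm&General $c$&$c=1$\\\hline
\algn{Scaffnew}&$d\sqrt\kappa$&$d\sqrt\kappa$\\
\algn{CompressedScaffnew}&$d+\sqrt{d\kappa}+\sqrt c\,d\sqrt\kappa$&$d\sqrt\kappa$\\
\algn{ADIANA}, with tuned sparsification&$d+c\,d\sqrt\kappa$&$d\sqrt\kappa$\\
\alg, $n\ge Cd\kappa^2$&$d+c\,d\kappa^{3/8}$&$d\kappa^{3/8}$\\
\alg, quasi-polynomial $n$&$d+c\,d\kappa^{1/4}$&$d\kappa^{1/4}$\\\hline
\end{tabular}
\end{table}

\section{Goals, Challenges, Contributions}

Our goal is to decide whether CC can accelerate total communication when the broadcast is not cheap. We prove that it can with many clients (Theorems~\ref{th2} and \ref{th3}), and that it cannot with few (Theorem~\ref{th4}).

Since about $\sqrt\kappa$ rounds are needed, a typical broadcast must have far fewer than $d$ bits. So, when the server wants a gradient at $y$, the clients only know $p=y+\xi$, where the error $\xi$ is much larger than a step of the method. The server knows $\xi$. We let every client probe a different Gaussian perturbation of $p$, and the server extrapolates from $p$ to $y$ by reweighting the replies. Two difficulties have to be overcome.

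First, Gaussian smoothing with deviation $s$ per coordinate makes a gradient nearly affine only at distances below $s$, while we need to extrapolate over a distance proportional to $s\sqrt d$. Moreover, $\xi$ persists from round to round, so $y$ depends on it. We show that Taylor's formula stays accurate at this long range along a Gaussian direction, even if the base point depends on that direction (Lemma~\ref{ltaylor}).

Second, smoothing changes the problem, so $s$ must be small and $y$ must stay close to a point the clients can predict. We use a primal--dual method whose iterates have small second differences. It tolerates a continuous decrease of $s$, so that it converges to the exact solution (Lemma~\ref{louter}).

Several ingredients come from earlier work. The outer loop is a smoothed version of Rockafellar's proximal method of multipliers \cite{roc}. The inner loop is a standard accelerated method \cite{tse}, whose errors we treat in the spirit of \cite{slb}. Downlink compression was viewed as randomized smoothing in \cite{pd}, and made exactly Gaussian in \cite{heg}. Gradients are corrected with learned Hessians in \cite{fednl}, under second-order smoothness. Reweighted samples and quadratic models of Gaussian convolutions are used in parallel optimization \cite{bub,resque,jst}, at distances of order $s$. Controlling adaptivity by mutual information is an idea from \cite{rz}. Our lower bound starts from two groups of clients, as in \cite{as}, and from rotation-invariant matrices, as in \cite{bhsw}. It then converts broadcast bits into the approximate rank of a nilpotent matrix.

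\section{Proposed Algorithm \alg}

The method is shown as Algorithm~\ref{algo}. Its parameters are an integer $k$ and a ratio $\rho$ such that
\begin{equation}
2\le k\le\sqrt\kappa,\qquad 0<\rho\le\tfrac18,\qquad K:=\kappa/k^2\le\rho^2k^2.\label{cond}
\end{equation}
We set $\Lambda:=L/k$, $\vartheta:=1/(50k)$, $\eta:=1/500$, $T:=\lceil8\sqrt K\rceil$ and $S:=1+\lceil\log_4(780k)\rceil$. The algorithm works in phases. Phase $j\ge0$ uses
\[
r_j:=\frac{\sqrt\kappa R}{(1+\vartheta)^{j}},\quad
\sigma_j:=\frac{r_j}{\sqrt d},\quad s_j:=\frac{\sigma_j}\rho,\quad
\mu_j:=\max\Big(\mu,\frac{k\mu}{(1+\vartheta)^{j}}\Big),\quad\lambda_j:=(k+1)\mu_j.
\]
Here $\sigma_j$ is the level of the compression error and $s_j$ is the level of smoothing. The initial excess of $\mu_j$ over $\mu$ keeps the first phases cheap. The letter $z$, with or without indices, denotes a fresh standard Gaussian vector.

\smallskip\noindent\textbf{Local training.} Let $\phi_i:=f_i-\frac\mu2\|\cdot\|^2$ and
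\[
G_i(x):=\Lambda\big(x-\mathrm{prox}_{\phi_i/\Lambda}(x)\big),\qquad G_{i,s}(x):=\E\,G_i(x+sz).
\]
Since $\Lambda>\mu$, evaluating $G_i$ takes one oracle call. Both maps are gradients of convex $\Lambda$-smooth functions. Client $i$ holds a control variate $h_i^j$. During phase $j$, the server approximately minimizes a function $\Phi_j$ with gradient
\[
\nabla\Phi_j(x)=F_j(x)+\mu_jx+k\mu_j(x-x^j),\qquad F_j(x):=\frac1n\sum_{i=1}^nG_{i,s_j}(x+h_i^j/\Lambda).
\]

\noindent\textbf{Compression.} The uplink compressors $\mathcal C_i$ are independent. Each keeps $m:=\lceil d/\sqrt\kappa\rceil$ random coordinates and scales them by $d/m$. So it is unbiased and $\E\|\mathcal C_i(x)\|^2\le\sqrt\kappa\|x\|^2$. For the downlink, we use the following result on channel simulation \cite[proof of Theorem 1]{leg}; see also \cite{hjmr}.
\begin{quote}
(CS) Suppose that everybody knows a distribution $P_0$ and the server knows $P\ll P_0$. Using fresh shared randomness, the server can broadcast a prefix-free word of expected length at most $C(1+\mathrm{KL}(P\|P_0))$, from which everybody decodes the same exact sample of $P$.
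\end{quote}

\noindent\textbf{Correction.} We propose two choices for the probing level $\tau_j$ and the weights $W_i$.

\emph{Option I.} Let $\tau_j:=s_j$. Let $W_i:=1-\langle z_i,\xi^t\rangle/s_j$ if $\|\xi^t\|\le s_j\sqrt d$, and $W_i:=1$ otherwise.

\emph{Option II}, of order $q\ge1$. Let $\tau_j:=s_j\sqrt{1-\rho^2}$, $\zeta:=\xi^t/\sigma_j$ and $\omega_i:=\rho\zeta+\sqrt{1-\rho^2}z_i$. Let $\varphi_a$ be the centered Gaussian density on $\R^{2d}$ with covariance $\left(\begin{smallmatrix}I&aI\\aI&I\end{smallmatrix}\right)$. Set
\[
\rho_l:=\rho\Big(1-\frac{l}{q\sqrt d}\Big),\qquad
\beta_l:=\prod_{\substack{0\le l'\le q\\l'\ne l}}\frac{\rho_{l'}}{\rho_{l'}-\rho_l},\qquad
W_i:=\sum_{l=0}^q\beta_l\frac{\varphi_{\rho_l}(\zeta,\omega_i)}{\varphi_\rho(\zeta,\omega_i)}.
\]
With this option, the server also adds a dither $\eta\lambda_j\sigma_jz$ to $g^t$.

\begin{algorithm}[t]
\caption{\alg\label{algo}}
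\begin{algorithmic}[1]
\STATE $x^{-1}:=x^0:=0$; $h_i^0:=\nabla f_i(0)$; $\alpha_t:=2/(t+2)$
\FOR{$j=0,1,\ldots$}
\STATE if $k$ divides $j$, every client sets $\tilde h_i:=h_i^j$ and sends it to the server
\STATE everybody computes the prediction $\tilde x^j:=2x^j-x^{j-1}$; the server sets $u:=\tilde x^j$
\FOR{$S$ successive runs}
\STATE $u^0:=v^0:=u$; $p^{-1}:=\tilde x^j$; $\xi^{-1}:=0$
\FOR{$t=0,\ldots,T-1$}
\STATE server: $y^t:=(1-\alpha_t)u^t+\alpha_tv^t$
\STATE server: broadcast $p^t\sim\cN(y^t+\sqrt{1-\alpha_t}\,\xi^{t-1},\alpha_t\sigma_j^2I)$ by (CS), with $P_0=\cN(p^{t-1},\alpha_t\sigma_j^2I)$, and set $\xi^t:=p^t-y^t$
\STATE client $i$: send $\mathcal C_i(V_i)$, where $V_i:=G_i(p^t+\tau_jz_i+h_i^j/\Lambda)-\tilde h_i$ and $z_i$ is shared
\STATE server: $g^t:=\frac1n\sum_i\big(\tilde h_i+W_i\,\mathcal C_i(V_i)\big)$, plus the dither in Option II
\STATE server: $v^{t+1}:=v^t-\big(g^t+\mu_jy^t+k\mu_j(y^t-x^j)\big)/(2K\lambda_j\alpha_t)$
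\STATE server: $u^{t+1}:=(1-\alpha_t)u^t+\alpha_tv^{t+1}$
\ENDFOR
\STATE $u:=u^T$
\ENDFOR
\STATE server: broadcast a point $x^{j+1}$ of the grid $\tilde x^j+\frac{r_j}{3\sqrt{dK}}\mathbb Z^d$ nearest to $u$
\STATE client $i$: $h_i^{j+1}:=\frac1{4k^2}\sum_{l=1}^{4k^2}G_i(x^{j+1}+s_jz_{i,l}+h_i^j/\Lambda)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\smallskip
Our first result is linear convergence to the exact solution.

\begin{theorem}\label{th1}
In \alg{} with Option I, suppose that
\[
n\ge Cd\kappa^2,\qquad k=\lceil10\kappa^{3/8}\rceil,\qquad\rho=\frac1{7000K}.
\]
Then \eqref{cond} holds and, for every $j$ such that $(1+\vartheta)^j\ge k$,
\begin{equation}
\E\|x^j-x^\star\|^2\le30k^3\kappa R^2(1+\vartheta)^{-2j}.\label{rate}
\end{equation}
\end{theorem}

\subsection{Iteration Complexity}

We stop at the first index $J$ for which the right-hand side of \eqref{rate} is at most $\epsilon R^2/10$. Then $(1+\vartheta)^J\ge k$ and $k\le J\le Ck\log(\kappa/\epsilon)$. The number of rounds is
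\begin{equation}
\cO(JST)=\cO\big(\sqrt\kappa\log\kappa\,\log(\kappa/\epsilon)\big),\label{rounds}
\end{equation}
so compression costs only logarithmic factors in the number of rounds. Each client makes $\tO(k^3+\sqrt\kappa)$ oracle calls.

\section{Communication Complexity}

A phase has about $\sqrt\kappa/k$ rounds, but on average its broadcast has only $\tO(d+\sqrt\kappa/k)$ bits. So we want $k$ as small as \eqref{cond} permits, that is, $k^4\approx\kappa/\rho^2$. Option I is accurate enough when $\rho\approx1/K$, which gives the exponent $3/8$.

\begin{theorem}\label{th2}
Under the conditions of Theorem~\ref{th1}, \alg{} finds an $\epsilon$-solution with probability at least $2/3$ within the budgets
\begin{equation}
\begin{aligned}
\mathrm{UpCom}&=\cO\big((d+\sqrt\kappa)\log\kappa\,\log(\kappa/\epsilon)\big),\\
\mathrm{DownCom}&=\cO\big((dk\log\kappa+\sqrt\kappa)\log\kappa\,\log(\kappa/\epsilon)\big).
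\end{aligned}\label{budget}
\end{equation}
Hence, for every $c\in[0,1]$,
\[
\boxed{\mathrm{TotalCom}=\tO\big(d+\sqrt\kappa+c\,d\kappa^{3/8}\big).}
\]
\end{theorem}

Option II allows a constant $\rho$, at the price of more clients.

\begin{theorem}\label{th3}
Let $\delta\in[0,\frac18]$ and $Q:=d\kappa\log(\kappa/\epsilon)$. Suppose that
\begin{equation}
\log n\ge\frac{C(\log Q)^2}{1+\delta\log\kappa}.\label{many}
\end{equation}
Use Option II with $\rho=\kappa^{-2\delta}/8$, $k=\lceil\kappa^{1/4}/\sqrt\rho\rceil$ and $q=\lceil3\log Q/\log\frac1{2\rho}\rceil$. Then \alg{} finds an $\epsilon$-solution with probability at least $2/3$ within the budgets \eqref{budget}, so that
\[
\boxed{\mathrm{TotalCom}=\tO\big(d+\sqrt\kappa+c\,d\kappa^{1/4+\delta}\big).}
\]
\end{theorem}

For $\delta=0$, the number of clients is quasi-polynomial in $Q$. For fixed $\delta>0$, it is polynomial whenever $\kappa$ is at least a fixed positive power of $Q$.

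The next result shows that a number of clients proportional to $d$ cannot be avoided. It covers arbitrary encodings, arbitrary computations on the oracle answers, and an unlimited uplink.

\begin{theorem}\label{th4}
Let $n\ge2$, $\epsilon\le\kappa^{-5}$ and $1\le N\le\epsilon d/C$. Consider an algorithm in the model of Section~\ref{secmodel} that makes at most $N$ oracle calls in total and broadcasts at most $D$ bits. Suppose that, on every quadratic instance, it finds an $\epsilon$-solution with probability at least $2/3$. Then
\[
D\ge\frac1C\,d\sqrt\kappa\,\log\frac1\epsilon.
\]
\end{theorem}

To compare the two sides, take $\epsilon=\kappa^{-5}$ and $d\ge\kappa$, and allow $\kappa^2$ oracle calls per client, which is enough for \alg. The smallest possible number of broadcast bits is then
\[
\Omega\big(d\kappa^{1/2}\log\kappa\big)\ \text{ if }\ 2\le n\le\frac d{C\kappa^7},
\qquad\qquad
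\cO\big(d\kappa^{3/8}\log^3\kappa\big)\ \text{ if }\ n\ge Cd\kappa^2.
\]

\section{Conclusion}

The $d\sqrt\kappa$ barrier for total communication is real when the dimension greatly exceeds the number of clients, and it disappears in the opposite regime. Our results concern communication only. The constants are large, we do not bound the running time of the encoder (CS), and we make no claim of practical speed. We do not prove that the exponents $3/8$ and $1/4$ are optimal, and Theorem~\ref{th4} is a black-box result. A natural next question is whether the exponent $1/4$ can be reached with $d\cdot\mathrm{poly}(\kappa)$ clients.

\appendix

\section{Proof of Theorem~\ref{th1}}

We write $\Lt X:=(\E\|X\|^2)^{1/2}$. Sections~\ref{secouter} and \ref{secinner} use only \eqref{cond}, and hold for any rule producing $g^t$.

\subsection{The Outer Iteration}\label{secouter}

For $w=(x,h)\in\R^d\times(\R^d)^n$ and $\nu\ge\mu$, let $\|w\|_\nu^2:=\|x\|^2+\frac1{n\nu L}\sum_i\|h_i\|^2$. We write $w_x$ and $w_i$ for the components $x$ and $h_i$, and identify $x$ with $(x,0)$. Let $\cJ_{\nu,s}(w)$ be the solution $(\hat x,\hat h)$ of
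\begin{equation}
\hat h_i=G_{i,s}(\hat x+h_i/\Lambda),\qquad\frac1n\sum_i\hat h_i+\nu\hat x+k\nu(\hat x-x)=0.\label{res}
\end{equation}
It exists and is unique, because $\hat x$ minimizes a strongly convex function.

\begin{lemma}\label{lmono}
Let $s,s'\ge0$, $\Delta:=w'-w$ and $\hat\Delta:=\cJ_{\nu,s'}(w')-\cJ_{\nu,s}(w)$. Then
\[
\frac1k\|\hat\Delta\|_\nu^2+\langle\hat\Delta-\Delta,\hat\Delta\rangle_\nu\le\frac{\Lambda d(s'-s)^2}{4k\nu}.
\]
\end{lemma}

\begin{proof}
We have $G_i(y)=\nabla\phi_i(y-G_i(y)/\Lambda)$. Cocoercivity of $\nabla\phi_i$ gives, with $\beta:=1/L+1/\Lambda$,
\[
\langle G_i(y')-G_i(y),y'-y\rangle\ge\beta\|G_i(y')-G_i(y)\|^2.
\]
Apply this at $y'+s'z$ and $y+sz$. With $Z:=G_i(y'+s'z)-G_i(y+sz)$ and $\bar Z:=\E Z$, we get
\begin{align*}
\langle\bar Z,y'-y\rangle&\ge\beta\|\bar Z\|^2+\E\big[\beta\|Z-\bar Z\|^2-(s'-s)\langle Z-\bar Z,z\rangle\big]\\
&\ge\beta\|\bar Z\|^2-\Lambda d(s'-s)^2/4.
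\end{align*}
At the points appearing in \eqref{res}, $\bar Z=\hat\Delta_i$ and $y'-y=\hat\Delta_x+\Delta_i/\Lambda$. Therefore,
\[
\langle\hat\Delta_i,\hat\Delta_x\rangle\ge\tfrac1L\|\hat\Delta_i\|^2+\tfrac kL\langle\hat\Delta_i-\Delta_i,\hat\Delta_i\rangle-\Lambda d(s'-s)^2/4.
\]
Average over $i$, substitute $\frac1n\sum_i\hat\Delta_i=-\nu\hat\Delta_x-k\nu(\hat\Delta_x-\Delta_x)$, and divide by $k\nu$.
\end{proof}

Let $w^j:=(x^j,h^j)$ and $\hat w^j=(\hat x^j,\hat h^j):=\cJ_{\mu_j,s_j}(w^j)$, so that $\hat x^j$ minimizes $\Phi_j$. Write $\|\cdot\|_j$ for $\|\cdot\|_{\mu_j}$, and define
\[
a^j:=\hat w^j-w^j,\quad e^j:=w^{j+1}-\hat w^j,\quad
A_j:=\frac{\E\|a^j\|_j^2}{r_j^2},\quad D_j:=\frac{\E\|\hat x^j-\tilde x^j\|^2}{r_j^2}.
\]

\begin{lemma}\label{louter}
Suppose that $\E\|e^l\|_l^2\le r_l^2$ for all $l<j$. Then $A_l\le7k$ and $D_l\le65k$ for all $l\le j$, and $\sum_{l\le j}D_l\le C(k+j)$. Moreover, \eqref{rate} holds if $\mu_j=\mu$.
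\end{lemma}

\begin{proof}
By \eqref{cond},
\begin{equation}
\frac{\Lambda ds_l^2}{4k\nu}=\frac\mu\nu\,\frac{Kr_l^2}{4\rho^2}\le\frac\mu\nu\,\frac{k^2r_l^2}4.\label{bias}
\end{equation}

\emph{Distance to the solution.} Let $x_l^\star$ minimize $f+\frac{\mu_l-\mu}2\|\cdot\|^2$. Comparing values at $x_l^\star$ and $x^\star$ shows that $\|x_l^\star\|\le R$. The point $w_l^\star:=(x_l^\star,(\nabla\phi_i(x_l^\star))_i)$ is fixed by $\cJ_{\mu_l,0}$. Lemma~\ref{lmono} and \eqref{bias} give
\begin{equation}
\frac1k\|\hat w^l-w_l^\star\|_l^2+\langle a^l,\hat w^l-w_l^\star\rangle_l\le\frac\mu{\mu_l}\,\frac{k^2r_l^2}4.\label{fix}
\end{equation}
By Young's inequality,
\begin{equation}
\|\hat w^l-w_l^\star\|_l^2\le k^2\|a^l\|_l^2+k^3r_l^2/2.\label{dist}
\end{equation}
For $l=0$, we have $\mu_0=k\mu$ and $\|w^0-w_0^\star\|_0^2\le(1+\kappa)R^2\le2r_0^2$. Dropping the first term of \eqref{fix} yields $\|a^0\|_0^2\le\|w^0-w_0^\star\|_0^2+kr_0^2/2$. Thus $D_0\le A_0\le7k$.

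\emph{One phase.} Let $l<j$ and suppose that $A_l\le7k$. Set $\pi:=(\mu_l/\mu_{l+1}-1)(\hat x^l/k+a_x^l)$. From \eqref{res}, $\hat w^l=\cJ_{\mu_{l+1},s_l}(w^l-\pi)$. If $\pi\ne0$, then $\mu_l>\mu$, hence $r_l\ge R$. So \eqref{dist} gives, in all cases,
\begin{equation}
\|\pi\|\le2\vartheta\big(\|a^l\|_l+\sqrt k\,r_l\big).\label{pi}
\end{equation}
Apply Lemma~\ref{lmono} with $\nu=\mu_{l+1}$ to $(w^l-\pi,s_l)$ and $(w^{l+1},s_{l+1})$. Here $\hat\Delta=a^{l+1}+e^l$ and $\hat\Delta-\Delta=b:=a^{l+1}-a^l-\pi$. By \eqref{bias}, the right-hand side is at most $\vartheta^2k^2r_l^2/4=10^{-4}r_l^2$. In the norm $\|\cdot\|_{l+1}$, we have
\begin{align*}
2\|a^{l+1}+e^l\|^2&\ge\|a^{l+1}\|^2-2\|e^l\|^2,\\
2\langle b,a^{l+1}\rangle&=\|a^{l+1}\|^2-\|a^l+\pi\|^2+\|b\|^2,\\
2\langle b,e^l\rangle&\ge-\tfrac12\|b\|^2-2\|e^l\|^2.
\end{align*}
Hence, in the same norm,
\[
(1+\tfrac1k)\|a^{l+1}\|^2+\tfrac12\|b\|^2\le\|a^l+\pi\|^2+4\|e^l\|^2+r_l^2/5000.
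\]
Since $\|\cdot\|_{l+1}^2\le(1+\vartheta)\|\cdot\|_l^2$, \eqref{pi} and Young's inequality give
\[
\|a^l+\pi\|_{l+1}^2\le(1+\vartheta)(1+3\vartheta)^2\|a^l\|_l^2+4\vartheta(1+\vartheta)kr_l^2.
\]
Take expectations, divide by $r_{l+1}^2$, and use $(1+\vartheta)^3(1+3\vartheta)^2\le1+10\vartheta$. With $B_l:=\E\|b\|_{l+1}^2/r_{l+1}^2$, we obtain
\[
(1+\tfrac1k)A_{l+1}+\tfrac12B_l\le(1+\tfrac1{5k})A_l+5\le A_l+7.
\]
Thus $A_{l+1}\le7k$ and $B_l\le2(A_l-A_{l+1})+14\le28k$.

\emph{Prediction error.} We have $\hat x^{l+1}-\tilde x^{l+1}=b_x+\pi-e_x^l$, and $\Lt\pi\le r_l$ by \eqref{pi}. So $D_{l+1}\le2B_l+9\le65k$, and the bound on $\sum_lD_l$ follows by telescoping.

Finally, if $\mu_j=\mu$, then $x_j^\star=x^\star$ and \eqref{dist} gives $\E\|x^j-x^\star\|^2\le(14k+15k^3)r_j^2\le30k^3r_j^2$.
\end{proof}

\subsection{The Inner Iteration}\label{secinner}

We now fix a phase $j$ and omit this index from $r,\sigma,s,\tau,\lambda,F,\Phi,\hat x,\hat h,\tilde x$.

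\begin{lemma}\label{linner}
Suppose that $D_j\le65k$ and that, in every inner round of the phase,
\begin{equation}
\Lt{g^t-F(y^t)}\le\eta\lambda\big(r+\Lt{y^t-\hat x}\big).\label{acc}
\end{equation}
Then $\E\|e^j\|_j^2\le r^2$. Moreover, all the points $u^t,v^t,y^t$ of the phase are within $L^2$ distance $\sqrt{3(D_j+1)}\,r$ of $\hat x$.
\end{lemma}

\begin{proof}
The function $\Phi$ is $\lambda$-strongly convex and $\bar L$-smooth with $\bar L:=2K\lambda$, since $\Lambda\le K\lambda$. Normalize it by $\Phi(\hat x)=0$. Consider one run and let $\varepsilon^t:=g^t-F(y^t)$. By smoothness and convexity,
\[
\Phi(u^{t+1})\le(1-\alpha_t)\Phi(u^t)+\alpha_t\langle\nabla\Phi(y^t),v^{t+1}-\hat x\rangle+\tfrac{\bar L\alpha_t^2}2\|v^{t+1}-v^t\|^2.
\]
Let $\Psi^0:=\|v^0-\hat x\|^2$ and $\Psi^t:=\frac{(t+1)^2}{2\bar L}\Phi(u^t)+\|v^t-\hat x\|^2$ for $t\ge1$. Substitute $\nabla\Phi(y^t)=\bar L\alpha_t(v^t-v^{t+1})-\varepsilon^t$ and use $(1-\alpha_t)/\alpha_t^2=t(t+2)/4$. This gives
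\[
\Psi^{t+1}\le\Psi^t+\tfrac{t+2}{\bar L}\|\varepsilon^t\|\,\|v^{t+1}-\hat x\|.
\]
Let $M_0^2:=\E\Psi^0$ and $M^2:=\max_{t\le T}\E\Psi^t$, which is finite by \eqref{acc} and induction on $t$. The points $u^t$ and $y^t$ are fixed convex combinations of $v^0,\ldots,v^t$, so they are within $L^2$ distance $M$ of $\hat x$. Since $\sum_{t<T}(t+2)\le2T^2\le162K$,
\[
M^2\le M_0^2+81\eta(r+M)M\le M_0^2+M^2/2+r^2/32.
\]
Thus $M^2\le2M_0^2+r^2/16$. Also, $\Psi^T\ge\frac{16}\lambda\Phi(u^T)\ge8\|u^T-\hat x\|^2$. So the next run starts with $M_0^2$ replaced by at most $M_0^2/4+r^2/128$. After $l$ runs, $M_0^2\le(4^{-l}D_j+\frac1{96})r^2$, which proves the second claim. In the last run, $M_0^2\le3r^2/32$ and $M^2\le r^2/4$. The final point $u$ therefore satisfies $\frac4\lambda\E\Phi(u)\le r^2/16$.

Let $\Theta(x):=(x,(G_{i,s}(x+h_i^j/\Lambda))_i)$, so that $\hat w^j=\Theta(\hat x)$. We split $e^j$ into three parts.
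\begin{itemize}
\item For a convex $\Lambda$-smooth function, the squared difference of two gradients is at most $2\Lambda$ times the Bregman divergence. Hence $\|\Theta(u)-\Theta(\hat x)\|_j^2\le\frac2{k\mu_j}\Phi(u)\le\frac4\lambda\Phi(u)$.
\item The map $\Theta$ is $\sqrt{2K}$-Lipschitz into $\|\cdot\|_j$, and $\|x^{j+1}-u\|\le r/(6\sqrt K)$. Hence $\|\Theta(x^{j+1})-\Theta(u)\|_j\le r/4$.
\item Each sample in $h_i^{j+1}$ has variance at most $\Lambda^2s^2d$. By \eqref{cond}, $\E\|w^{j+1}-\Theta(x^{j+1})\|_j^2\le Kr^2/(4k^2\rho^2)\le r^2/4$.
\end{itemize}
The three $L^2$ norms add up to at most $r$.
\end{proof}

\subsection{The Random Variable $g^t$}

We use two standard inequalities for $\mathcal G:=\cN(0,\sigma^2I)$. The Poincar\'e inequality bounds the variance of a Lipschitz map $\psi$ under $\mathcal G$ by $\sigma^2\E\|\psi'\|_{\mathrm F}^2$, where $\psi'$ is the Jacobian. Talagrand's inequality \cite{tal} says that any distribution $P$ has a coupling with $\mathcal G$ of mean squared distance at most $2\sigma^2\mathrm{KL}(P\|\mathcal G)$.

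\begin{lemma}\label{ltaylor}
Let $\psi:\R^d\to\R^d$ be $\Lambda$-Lipschitz and $F(x):=\E\psi(x+sz)$. Let $\xi\sim\cN(0,\sigma^2I)$, and let $p$ be any random vector, possibly dependent on $\xi$. For every fixed $x_0$,
\[
\Lt{F(p-\xi)-F(p)+F'(p)\xi}\le\frac{\Lambda\sigma}s\big(2\sigma\sqrt d+3\Lt{p-x_0}\big).
\]
\end{lemma}

\begin{proof}
We use half of the smoothing for regularity and the other half to decouple $p$ from $\xi$. Let $\varsigma:=s/\sqrt2$, $H(x):=\E\psi(x+\varsigma z)$ and
\[
\mathcal R(x,\xi):=H(x-\xi)-H(x)+H'(x)\xi.
\]
First fix $x$. Since $H'(x)=\E[\psi(x+\varsigma z)z^\top]/\varsigma$, Bessel's inequality gives $\|H'(x')-H'(x)\|_{\mathrm F}\le\Lambda\|x'-x\|/\varsigma$. By the Poincar\'e inequality, $\mathcal R(x,\xi)$ has variance at most $\Lambda^2\sigma^4d/\varsigma^2$. Its mean is $\E[\psi(x+\sqrt{\varsigma^2+\sigma^2}z)-\psi(x+\varsigma z)]$, whose norm is at most $\Lambda\sigma^2\sqrt d/(2\varsigma)$. Therefore,
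\begin{equation}
\Lt{\mathcal R(x,\xi)}\le2\Lambda\sigma^2\sqrt d/s.\label{fixedx}
\end{equation}
Now let $X:=p+\varsigma z$. By Jensen's inequality, the quantity to be bounded is at most $\Lt{\mathcal R(X,\xi)}$. By data processing, the mutual information satisfies
\[
\mathrm I(X;\xi)\le\mathrm I(X;p)\le\E\,\mathrm{KL}\big(\cN(p,\varsigma^2I)\,\|\,\cN(x_0,\varsigma^2I)\big)=\Lt{p-x_0}^2/s^2.
\]
Apply Talagrand's inequality to the law of $\xi$ given $X$. It provides $\xi'\sim\cN(0,\sigma^2I)$, independent of $X$, with $\Lt{\xi-\xi'}\le\sqrt2(\sigma/s)\Lt{p-x_0}$. The bound \eqref{fixedx} applies to $\mathcal R(X,\xi')$. Since $\mathcal R(x,\cdot)$ is $2\Lambda$-Lipschitz, the result follows.
\end{proof}

We can now prove Theorem~\ref{th1}. Condition \eqref{cond} holds because $k^8\ge7000^2\kappa^3$. By Lemma~\ref{louter}, it suffices to show by induction that $\E\|e^j\|_j^2\le r_j^2$. Suppose that this holds before phase $j$. By Lemmas~\ref{louter} and \ref{linner}, we only need to check \eqref{acc}.

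\emph{Size of the replies.} For both options,
\begin{equation}
\|V_i\|\le\Gamma_i+\Lambda\|\xi^t+\tau z_i\|,\qquad
\Gamma_i:=\Lambda\|y^t-\hat x\|+\Lambda s\sqrt d+\|\hat h_i-\tilde h_i\|.\label{vi}
\end{equation}
We have $\tilde h=h^{j_0}$ with $j-k<j_0\le j$, and $\hat w^j-w^{j_0}=a^j+\sum_{l=j_0}^{j-1}(a^l+e^l)$. On this range, $r_l$ and $\mu_l$ vary by a factor less than 2. So Lemma~\ref{louter} gives
\[
\frac1n\sum_i\E\|\hat h_i-\tilde h_i\|^2\le C\mu_jLk^3r^2\le C\kappa k\lambda^2r^2.
\]
Also, $\Lambda^2/\rho^2\le K^2\lambda^2/\rho^2\le\kappa\lambda^2$ by \eqref{cond}, and $s\sqrt d=r/\rho$. Hence
\begin{equation}
\frac1n\sum_i\E\Gamma_i^2\le C\kappa k\lambda^2\big(r^2+\Lt{y^t-\hat x}^2\big).\label{gam}
\end{equation}

\emph{Bias.} Condition on the past at the start of the phase, so that $F$ and $\hat x$ are fixed. By (CS), $\xi^t=\sqrt{1-\alpha_t}\,\xi^{t-1}+\sqrt{\alpha_t}\,\sigma z$. As $\alpha_0=1$, every $\xi^t$ has law $\cN(0,\sigma^2I)$. The mean of $g^t$ over the $z_i$ and $\mathcal C_i$ is
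\[
\bar g^t=F(p^t)-F'(p^t)\xi^t\,\mathbf 1\{\|\xi^t\|\le s\sqrt d\}.
\]
Removing the indicator changes this vector by at most $\Lambda\|\xi^t\|^2/(s\sqrt d)$, whose $L^2$ norm is at most $\sqrt3\Lambda\rho r$. Apply Lemma~\ref{ltaylor} with $x_0=\hat x$, and then remove the conditioning. We get
\[
\Lt{\bar g^t-F(y^t)}\le7\Lambda\rho\big(r+\Lt{y^t-\hat x}\big)\le\frac{\eta\lambda}2\big(r+\Lt{y^t-\hat x}\big).
\]

\emph{Variance.} Given the past up to the broadcast of $p^t$, the $n$ terms of $g^t$ are independent, $\E W_i^2\le2d$ and $\E[W_i^2\|z_i\|^2]\le6d^2$. By \eqref{vi} and \eqref{gam},
\[
\Lt{g^t-\bar g^t}^2\le\frac{\sqrt\kappa}{n^2}\sum_i\E\big[W_i^2\|V_i\|^2\big]\le\frac{Cd\kappa^{3/2}k}n\,\lambda^2\big(r^2+\Lt{y^t-\hat x}^2\big).
\]
Since $k\le\sqrt\kappa$, the fraction on the right is at most $\eta^2/4$ under the assumption on $n$. This proves \eqref{acc}.\qed

\section{Proof of Theorem~\ref{th2}}\label{secbits}

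Each client sends $\lceil d/\sqrt\kappa\rceil$ reals per round, and $d$ reals every $k$ phases. With \eqref{rounds}, this gives the bound on UpCom.

For the downlink, fix a phase and let $M:=\sqrt{3(D_j+1)}\,r$, as in Lemma~\ref{linner}. In round $t$, the divergence in (CS) is $\|m^t\|^2/(2\alpha_t\sigma^2)$, where $m^t$ is the difference of the two means. We have $m^0=y^0-\tilde x$, of $L^2$ norm at most $2M$. For $t\ge1$,
\[
m^t=\alpha_t(v^t-u^t)+\alpha_{t-1}(v^t-v^{t-1})-(1-\sqrt{1-\alpha_t})\,\xi^{t-1}.
\]
Thus $\Lt{m^t}\le\alpha_t(5M+r)$ for every $t$, and the round costs at most $C(1+d\alpha_t(D_j+1))$ bits in expectation.

The point $x^{j+1}$ is described by an integer vector $\iota$ with $\E\|\iota\|^2\le CdK(D_j+1)\le Cd\kappa$. Encode each entry by a prefix-free word of length at most $C\log(2+\iota_l^2)$. By concavity, the expected cost is at most $Cd\log\kappa$.

Since $\sum_{t<T}\alpha_t\le C\log\kappa$, Lemma~\ref{louter} bounds the expected length of the whole broadcast by
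\[
C\sum_{j<J}S\big(T+d(D_j+1)\log\kappa\big)\le CJS(T+d\log\kappa).
\]
This is of the order stated in \eqref{budget}. We abort if the broadcast would exceed ten times this bound, which has probability at most $1/10$. By \eqref{rate} and Markov's inequality, $x^J$ fails to be an $\epsilon$-solution with probability at most $1/10$. So the success probability is at least $4/5$.\qed

\section{Proof of Theorem~\ref{th3}}

The parameters satisfy \eqref{cond}, and $k\le4\kappa^{1/4+\delta}$. Let $\check g^t$ denote the estimate of the server before the dither is added. Consider the \emph{ideal process}, in which all messages are generated as in the algorithm, but the server uses $F(y^t)$ in place of $\check g^t$. The dither has $L^2$ norm $\eta\lambda r$, so \eqref{acc} holds. Hence Lemmas~\ref{louter} and \ref{linner}, the bounds \eqref{vi}--\eqref{gam} and Appendix~\ref{secbits} all apply. The ideal process therefore succeeds with probability at least $4/5$ within the budgets \eqref{budget}.

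We bound $\check g^t-F(y^t)$ in the ideal process. Condition on the past at the start of the phase and on all dithers of the phase. Then $y^t$ and the $\Gamma_i$ are fixed, and $(\zeta,\omega_i)$ has density $\varphi_\rho$. Note that $p^t+\tau z_i=y^t+s\omega_i$.

\emph{Bias.} Let $\psi(\omega):=\frac1n\sum_iG_i(y^t+s\omega+h_i^j/\Lambda)$, and let $\psi=\sum_{m\ge0}\psi_m$ be its Hermite decomposition by degree. Then $\psi_0=F(y^t)$ and $\sum_{m\ge1}\Lt{\psi_m}^2\le\Lambda^2s^2d\le\kappa\lambda^2r^2$. Mehler's formula states that
\[
\E_z\,\psi(a\zeta+\sqrt{1-a^2}z)=\sum_ma^m\psi_m(\zeta).
\]
The $\beta_l$ are the Lagrange weights at $0$ for the nodes $\rho_l\in[0,\rho]$, so they sum to 1. The mean of $\check g^t$ over the $z_i$ and $\mathcal C_i$ is therefore
\[
\bar g^t=\sum_{m\ge0}\Big(\sum_l\beta_l\rho_l^m\Big)\psi_m(\zeta).
\]
The inner sum vanishes for $1\le m\le q$. For $m>q$, the remainder formula of polynomial interpolation bounds its absolute value by $\binom m{q+1}\rho^m\le(2\rho)^m$. By orthogonality,
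\[
\Lt{\bar g^t-F(y^t)}\le(2\rho)^q\sqrt\kappa\,\lambda r.
\]

\emph{Variance.} We have
\[
\sum_l|\beta_l|\le\sum_l\frac{(q\sqrt d)^q}{l!\,(q-l)!}=\frac{(2q\sqrt d)^q}{q!}\le(6\sqrt d)^q.
\]
In the coordinates $(\zeta\pm\omega)/\sqrt2$, the density $\varphi_a$ is a product of $2d$ Gaussian densities with variances $1\pm a$. Passing from $\rho$ to $\rho_l$ multiplies each variance $v$ by a factor $1+\theta$ with $|\theta|\le1/(7\sqrt d)$. The corresponding factor of $\varphi_{\rho_l}^2/\varphi_\rho$ is $(1-\theta^2)^{-1/2}$ times the density of $\cN(0,v\frac{1+\theta}{1-\theta})$. So $\varphi_{\rho_l}^2/\varphi_\rho$ is at most 2 times a centered Gaussian density with covariance at most $2I$.

By \eqref{vi}, $\|V_i\|\le\Gamma_i(1+\|\omega_i\|/\sqrt d)$. It follows that $\E[W_i^2\|V_i\|^2]\le C(36d)^q\Gamma_i^2$. Remove the conditioning, and use \eqref{gam} with $\Lt{y^t-\hat x}^2\le Ckr^2$. By conditional independence of the replies,
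\[
\Lt{\check g^t-\bar g^t}^2\le C(36d)^q\kappa^{5/2}\lambda^2r^2/n.
\]

\emph{Coupling.} We couple the real and ideal processes round by round. Given identical histories up to the replies, the two laws of $g^t$ are Gaussians at total variation distance at most $\|\check g^t-F(y^t)\|/(\eta\lambda\sigma)$. The probability that the processes ever differ is at most the sum of the expectations of these distances in the ideal process. By \eqref{rounds}, this sum is at most
\[
CQ^2\Big((2\rho)^q+\sqrt{(36d)^q/n}\Big).
\]
The choice of $q$ gives $(2\rho)^q\le Q^{-3}$. Since $\log\frac1{2\rho}\ge1+\delta\log\kappa$, \eqref{many} implies $n\ge Q^6(36d)^q$. The probability is thus at most $C/Q\le1/10$, and the real process succeeds with probability at least $7/10$.\qed

\section{Proof of Theorem~\ref{th4}}

The notations of this section are independent of those of the previous proofs. We start with a fact from linear algebra.

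\begin{lemma}\label{lnil}
Let $Z=Z_1+Z_2$ be a nilpotent matrix with $\|Z_1\|\le1$, $\|Z_2\|\le\frac14$ and $\operatorname{rank}Z_1\le m$, where $m\ge1$. Then $\|Z^j\|\le2^{19m-j}$ for all $j\ge0$.
\end{lemma}

\begin{proof}
Write $Z_1=PQ^\top$, where $P$ and $Q$ have $m$ columns and norm at most 1. For complex $|\zeta|\le3$, let $H(\zeta):=(I-\zeta Z_2)^{-1}$ and $S(\zeta):=I_m-\zeta Q^\top H(\zeta)P$. Then $\|S(\zeta)\|\le13$. By nilpotency,
\[
1=\det(I-\zeta Z)=\det(I-\zeta Z_2)\det S(\zeta).
\]
So $m\log13-\log|\det S|$ is harmonic and nonnegative, and it equals $m\log13$ at $0$. By Harnack's inequality, it is at most $5m\log13$ on the circle $|\zeta|=2$. On this circle, $\|S^{-1}\|\le13^{m-1}/|\det S|\le13^{5m-1}$ and $\|H\|\le2$. Hence
\[
\|(I-\zeta Z)^{-1}\|=\|H+\zeta HPS^{-1}Q^\top H\|\le13^{5m}\le2^{19m}.
\]
Cauchy's estimate for the coefficients of $(I-\zeta Z)^{-1}=\sum_j\zeta^jZ^j$ concludes the proof.
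\end{proof}

\subsection{The Random Instance}

We may take $R=1$ and, by leaving one coordinate unused, $d$ even. Let $A$ and $B$ be independent matrices of the form $\left(\begin{smallmatrix}0&O^\top\\O&0\end{smallmatrix}\right)$, with $O$ a Haar orthogonal matrix of size $d/2$. They are symmetric and $A^2=B^2=I$. Fix a unit vector $b$ and let
\[
f_i(x):=\tfrac\mu2\|x\|^2-\mu\langle b,x\rangle+\tfrac{L-\mu}4\langle x,(I-A_i)x\rangle.
\]
Here $A_i=A$ for a group of $\lfloor n/2\rfloor$ clients, $A_i=B$ for another such group, and $A_i=I$ for the remaining client, if any. These functions are $L$-smooth and $\mu$-strongly convex, and $1/\kappa\le\|x^\star\|\le1$. Let $\ell:=(L-\mu)\lfloor n/2\rfloor/(2n)$ and define $\gamma>0$ by $2\cosh\gamma=2+\mu/\ell$. Then $1\le\gamma\sqrt\kappa\le3$ and
\begin{equation}
\nabla f(x)/\ell=2\cosh(\gamma)\,x-Ax-Bx-(\mu/\ell)\,b.\label{grad}
\end{equation}
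By averaging, we can fix all the randomness of the algorithm so that it still succeeds with probability at least $2/3$ over $(A,B)$.

Since $A_i^2=I$, every oracle call can be answered from one product with $A_i$. At the end, we let each group also multiply the output $x$ by its matrix. We reveal the matrices progressively, ordering the calls by round and then by client. Each group keeps the span of the vectors it has recorded. To multiply a vector by $A$, we treat its two halves in turn. We project the half orthogonally to the span of the group and, if the result is nonzero, normalize it into $u_s$. We then record $u_s$ and $g_s:=Au_s$. We do the same for $B$, with a common chronological index $s\le M:=2N+4$. Unused indices get $u_s=g_s=0$.

Within a group, the recorded vectors are orthonormal, and their span is invariant under the matrix of the group. By Haar invariance, given the past, $g_s$ is uniform on the unit sphere of a subspace of dimension at least $d/2-M\ge d/4$. So $\E[e^{\langle g_s,w\rangle}\mid\text{past}]\le e^{2\|w\|^2/d}$. Consequently, if each $w_s$ is known before $g_s$ is revealed and $\sum_s\|w_s\|^2\le V$, then
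\begin{equation}
\mathrm{Prob}\Big(\sum_s\langle g_s,w_s\rangle\ge\theta\Big)\le e^{-d\theta^2/(8V)}\qquad(\theta>0).\label{mart}
\end{equation}

Let $U$ and $G$ be the matrices with columns $u_s$ and $g_s$. Let $X:=G^\top U$, let $Z$ be the strictly upper triangular part of $X$, and let $Y$ be $G^\top G$ with its diagonal set to zero. The entries of $X$ and $Y$ vanish when both indices belong to the same group. Up to a permutation, $X$ thus consists of two off-diagonal blocks of norm at most 1, so $\|X\|\le1$.

\subsection{Two Likely Events}

\emph{New answers are nearly orthogonal to the past.} With probability at least $5/6$,
\begin{equation}
\|X-Z\|\le\sqrt\epsilon,\qquad\|Y\|\le\sqrt\epsilon,\qquad\|G^\top b\|\le\sqrt\epsilon.\label{fresh}
\end{equation}
Indeed, for fixed unit vectors $\alpha,\beta\in\R^M$,
\[
\alpha^\top(X-Z)\beta=\sum_s\Big\langle g_s,\alpha_s\sum_{t\le s}\beta_tu_t\Big\rangle,
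\]
and \eqref{mart} applies with $V=2$. The norm of a matrix is at most twice the maximum of its bilinear form on a $\frac14$-net of the sphere, which can be chosen with at most $9^M$ points. So $\|X-Z\|\le\sqrt\epsilon/2$, except with probability $81^Me^{-d\epsilon/256}\le1/18$. The same argument applies to the lower triangular part of the symmetric matrix $Y$, and to $G^\top b$.

\emph{A short broadcast creates few large overlaps.} With probability at least $5/6$, $X$ has at most
\begin{equation}
m:=2m_0+8,\qquad m_0:=\lceil C(D+1)/d\rceil,\label{rank}
\end{equation}
singular values larger than $\frac18$.

To see this, fix a binary string of length at most $D$. Run the clients as if it were the broadcast, stopping each group after $N$ calls. The two groups are now independent. Let $G_A$ contain the vectors $g_s$ of the first group and $U_B$ the vectors $u_s$ of the second, each padded to $2N$ columns. Suppose that $G_A^\top U_B$ has at least $m_0$ singular values larger than $\frac18$. Then $\operatorname{tr}(P^\top G_A^\top U_BQ)\ge m_0/8$ for some $P,Q$ in the unit ball of the operator norm on $\R^{2N\times m_0}$. This ball has a $\frac1{32}$-net with at most $65^{2Nm_0}$ points, and the trace is at least $m_0/16$ for some pair in the net.

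For a fixed pair, condition on $B$ and apply \eqref{mart} to the columns of $U_BQP^\top$, with $V=m_0$. The total probability is at most
\[
65^{4Nm_0}e^{-dm_0/2048}\le e^{-dm_0/4096}.
\]
A union bound over the fewer than $2^{D+1}$ strings and the two orders of the groups gives a failure probability at most $1/6$, for $C$ large enough in \eqref{rank}. The actual execution corresponds to one of these strings. The products with the output add at most four rows and four columns to $X$, which is a perturbation of rank at most 8. This proves the claim.

\subsection{End of the Proof}

There is an outcome on which both events hold and $\|x-x^\star\|\le\sqrt\epsilon$. We fix it. Then $1/(2\kappa)\le\|x\|\le2$. Let $a:=U^\top x$ and $a'(s):=\langle g_s,x\rangle$, that is, $a':=G^\top x$. The output lies in the span of each group, so $\|a\|^2+\|a'\|^2=2\|x\|^2$.

For an index $s$ of one group, expand $x$ in the orthonormal basis of the other group. The matrix of a group exchanges its vectors $u_t$ and $g_t$. This gives
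\[
a'=Xa+Ya',\qquad G^\top(Ax+Bx)=a+Xa'+Ya.
\]
By \eqref{fresh}, $\|a'-Za\|\le C\sqrt\epsilon$, and therefore $\|a\|\ge1/(C\kappa)$. The vector \eqref{grad} has norm at most $C\sqrt\epsilon$. Multiplying it by $G^\top$, which has norm at most $\sqrt2$, and using \eqref{fresh} again, we obtain
\begin{equation}
\|(I-e^\gamma Z)(I-e^{-\gamma}Z)a\|=\|(I-2\cosh(\gamma)Z+Z^2)a\|\le C\sqrt\epsilon.\label{poly}
\end{equation}

Let $Z_1$ be the part of the singular value decomposition of $X$ with singular values larger than $\frac18$. Then $\|Z-Z_1\|\le\frac18+\sqrt\epsilon\le\frac14$, so Lemma~\ref{lnil} applies. Also, $\|Z\|\le1+\sqrt\epsilon\le e^\gamma\le\frac32$. Hence
\[
\|(I-e^{\pm\gamma}Z)^{-1}\|\le\sum_{j\ge0}e^{\gamma j}\min\big(e^{\gamma j},2^{19m-j}\big)\le(19m+4)e^{38\gamma m}\le C\sqrt\kappa\,e^{39\gamma m}.
\]
With \eqref{poly} and $\epsilon\le\kappa^{-5}$, this yields
\[
e^{78\gamma m}\ge\frac1{C\kappa^2\sqrt\epsilon}\ge\frac{\epsilon^{-1/10}}C.
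\]
Since $\kappa$ is large, $m\ge\sqrt\kappa\log(1/\epsilon)/C$. By \eqref{rank}, $m\le C(1+D/d)$, and the theorem follows.\qed

\end{document}
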